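\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{condition}{Condition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\hD}{\widehat\Delta}
\newcommand{\tD}{\widetilde\Delta}
\allowdisplaybreaks

\begin{document}

\title{Sharp error bounds for moment estimation in covariate-adjusted bipartite network models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Wu, Wang and Yan (2026) proved uniform consistency of the moment estimator in a covariate-adjusted bipartite network with $m$ actors and $n$ events, assuming $m\asymp n$, independent sub-exponential edges and a smooth mean function. We give a deterministic error bound that needs none of these assumptions. It applies when the covariates are bounded and identify their coefficient, the mean function is monotone with slope locally constant up to a factor of two, and the observed moments are close enough to their expectations. For well-conditioned designs, it yields a necessary and sufficient condition for uniform consistency under any joint law of the edges. Under moment bounds on the degrees and a bound on the edge covariance matrix, it yields explicit rates. Unless the assumed information on the regression coefficient is large relative to the smallest slope, Gaussian examples attain these rates, jointly in all the constants of the model. With the other constants fixed, the ratio $K$ of the largest to the smallest slope is absent from the rate for the regression coefficient, and it enters the rate for the degree parameters through $\min(K^{1/5},n^{1/3})$. For smooth, well-conditioned models we also prove asymptotic normality with locally dependent edges having a nondegenerate covariance matrix. When $m\asymp n$, uniform integrability of the squared errors is the only tail condition.
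\end{abstract}

\section{Introduction}

Purchases of products, ratings of films and memberships of organizations all give rise to bipartite networks, in which every edge joins an ``actor'' to an ``event''. Two features of such data call for joint modelling. Nodes differ widely in their degrees, and the strength of a link depends on observed characteristics of the pair.

Degree heterogeneity is usually described by one parameter per node, as in the $p_1$ model \citep{HL81} and the $\beta$-model \citep{CDS11}. For bipartite networks without covariates, \citet{Fan23} developed a general theory of moment estimation, and \citet{Chen23} and \citet{Peng25} treated the logistic model with sparsely observed entries. Covariates were included in logistic and probit network models by \citet{Graham17}, \citet{Yan19} and \citet{Dzemski19}, and in nonlinear panels with two-way effects by \citet{FW16}. More recently, \citet{YLZ26} used a penalized likelihood to allow node parameters that diverge logarithmically. Dependent edges have been studied in generalized $\beta$-models by \citet{SS20} and in linear dyadic regression by \citet{HLS26}.

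The closest works to ours are \citet{WZY23}, on undirected networks, and \citet{WWY26}, on bipartite networks. Both allow a general mean function and analyze the moment estimator by a two-stage Newton method. Theorem 1 of \citet{WWY26} assumes comparable numbers $m$ and $n$ of actors and events, independent sub-exponential edges, and bounds on three derivatives of the mean function. If $K$ is the ratio of the largest to the smallest slope of that function over the edges, their error bounds carry a factor $K^2$ for the degree parameters and $K^7\log m$ for the regression coefficient. In their logistic illustration, the density must dominate $(\log n/n)^{1/20}$. They ask whether the conditions can be weakened, and they leave dependent edges open.

In this paper, we find the sharp form of their consistency theorem. We assume bounded covariates of fixed dimension that identify their coefficient, and a monotone mean function whose slope is constant up to a factor of two near each true linear predictor. Theorem \ref{thm:det} bounds the estimation error deterministically by the deviations of the observed moments, whenever that bound is smaller than the radius of these neighbourhoods. It places no restriction on $m/n$ or on the joint law of the edges. For well-conditioned designs it gives a necessary and sufficient condition for uniform consistency (Corollary \ref{cor:iff}).

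Under moment and covariance bounds, Theorem \ref{thm:rate} turns this into rates. With the other constants fixed, the factor $K^7\log m$ disappears. The factor $K^2$ is replaced by an additive term, in which the error of the regression coefficient is amplified by $\min(K^{1/5},n^{1/3})$. Theorem \ref{thm:lower} shows that both rates are attained, provided the assumed information on the regression coefficient is not large relative to the smallest slope. Finally, Theorem \ref{thm:normal} gives asymptotic normality in smooth, well-conditioned models with nondegenerate local dependence. It requires uniformly integrable $q$th powers of the errors for some $q\in[2,3]$, together with $m=O(n^{q-1})$ and $m=o(n^2)$.

Our proofs borrow several ideas. As in \citet{WZY23} and \citet{WWY26}, we first estimate the degree parameters with the regression coefficient held fixed. Lemma \ref{lem:one} is a bipartite $L^q$ analogue of the bound of \citet{HLW12} on inverses of diagonally dominant matrices, which does not involve the largest entry. We use power and level-set test functions, as in elliptic regularity theory \citep{Moser60,Stamp65}. The main new ingredients are the amplification bound in Lemma \ref{lem:two} and the matching construction in Lemma \ref{lem:design}.

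Sections \ref{sec:model} and \ref{sec:moment} give the model and the estimator. Section \ref{sec:asym} states the results, Section \ref{sec:app} applies them to the logistic and Poisson models, and Section \ref{sec:disc} concludes. The theorems are proved in the Appendix.

\section{A covariate-adjusted bipartite network model}
\label{sec:model}

Let $m\ge n\ge2$ and $N=mn$. For actor $i$ and event $j$, we observe a real edge weight $x_{ij}$ and a nonrandom covariate $z_{ij}\in\R^p$, where $p$ is fixed. We call the pair $(i,j)$ a cell. Only the means are modelled:
\begin{equation}\label{eq:model}
\E x_{ij}=\mu(\pi_{ij}),\qquad \pi_{ij}=\alpha_i+\beta_j+z_{ij}^\top\gamma,\qquad \beta_n=0.
\end{equation}
Here $\mu$ is a known nondecreasing function on an interval. A nonincreasing $\mu$ is covered by changing the signs of $\mu$ and $x_{ij}$. We write $\theta=(\alpha_1,\dots,\alpha_m,\beta_1,\dots,\beta_{n-1})^\top$, mark true values by a star, and put $\varepsilon_{ij}=x_{ij}-\mu(\pi^*_{ij})$. All quantities, including $\mu$, may depend on $(m,n)$, and limits are taken as $n\to\infty$.

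The model of \citet{WWY26} is a special case with independent edges. The following two examples have dependent edges.

\begin{example}[Local dependence]\label{ex:local}
A \emph{dependency graph} is a graph on the cells such that any two disjoint sets of cells with no link between them carry independent families of weights. For instance, $x_{ij}$ may depend on $x_{i'j'}$ when the actors $i,i'$ are equal or friends and the events $j,j'$ are equal or related. If the graph has maximum degree less than $d$, a proper colouring splits the weights into $d$ classes of mutually independent variables \citep[cf.][]{Janson04}.
\end{example}

\begin{example}[Latent interactions]\label{ex:latent}
Let $x_{ij}\in[0,1]$ be a function of $(U_i,V_j,U_{ij})$, where all these latent variables are independent, and suppose that $\E(x_{ij}\mid U_i)=\E(x_{ij}\mid V_j)=\mu(\pi_{ij}^*)$. Events with similar latent traits may then share many actors.
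\end{example}

\section{Moment estimation}
\label{sec:moment}

Number the actors $1,\dots,m$ and the events $m+1,\dots,m+n$. Their degrees are $g_i=\sum_jx_{ij}$ and $g_{m+j}=\sum_ix_{ij}$. The moment estimator $(\widehat\theta,\widehat\gamma)$ solves
\begin{equation}\label{eq:moment}
\begin{gathered}
g_i=\sum_j\mu(\pi_{ij})\quad(i\le m),\qquad
g_{m+j}=\sum_i\mu(\pi_{ij})\quad(j\le n),\\
\sum_{i,j}z_{ij}x_{ij}=\sum_{i,j}z_{ij}\mu(\pi_{ij}).
\end{gathered}
\end{equation}
The equation for $g_{m+n}$ follows from the others, so this is the estimator of \citet{WWY26}. Computing it requires no knowledge of the dependence among the edges.

\section{Asymptotic properties}
\label{sec:asym}

\subsection{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_\infty$ for the largest absolute entry, $\succeq$ for the positive semidefinite order, and $\Cov(X)$ for the $N\times N$ covariance matrix of the edge weights.

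Let $w_{ij}>0$ be reference slopes. For differentiable $\mu$, the natural choice is $w_{ij}=\mu'(\pi^*_{ij})$. Let $\tilde z_{ij}$ be the residual of $z_{ij}$ after a $w$-weighted least squares fit of row and column effects, and put
\[
H=\sum_{i,j}w_{ij}\tilde z_{ij}\tilde z_{ij}^\top .
\]
With the natural choice of $w$, this is the profiled Jacobian $H(\theta^*,\gamma^*)$ of \citet{WWY26}.

Fix positive node weights with $\sum_{i\le m}\omega_i=\sum_{j\le n}\omega_{m+j}=1$, and constants such that
\begin{equation}\label{eq:b}
0<b_0\le \frac{w_{ij}}{N\omega_i\omega_{m+j}}\le b_1\qquad\text{for all }i,j.
\end{equation}
Put $K=b_1/b_0$ and $n_\omega=1/\min_j\omega_{m+j}$. For the \emph{uniform weights} $\omega_i=1/m$ and $\omega_{m+j}=1/n$, we have $b_0\le w_{ij}\le b_1$ and $n_\omega=n$. Other weights are used in Section \ref{sec:app} to absorb degree heterogeneity.

For $f\in\R^{m+n}$, let $|f|_q=(\frac12\sum_k\omega_k|f_k|^q)^{1/q}$ and $|f|_\infty=\max_k|f_k|$. These norms increase with $q$. The data enter our bounds only through
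\[
\bar e_k=\frac{g_k-\E g_k}{Nb_0\omega_k},\qquad
\delta_q=|\bar e|_q,\qquad
\zeta=\frac1{\sqrt{Nb_0}}\Big\|H^{-1/2}\sum_{i,j}\tilde z_{ij}\varepsilon_{ij}\Big\|.
\]

\subsection{Consistency}

\begin{condition}\label{c:slope}
There are $r\in(0,\infty)$ and $\tau\in(0,\infty]$ such that, for all cells and all distinct $t,t'\in[-r,r]$,
\[
\frac{w_{ij}}2\le\frac{\mu(\pi^*_{ij}+t)-\mu(\pi^*_{ij}+t')}{t-t'}\le2w_{ij},
\qquad
|\mu(\pi^*_{ij}+t)-\mu(\pi^*_{ij})-w_{ij}t|\le\tau w_{ij}t^2.
\]
\end{condition}

\begin{condition}\label{c:cov}
$\max_{i,j}\|z_{ij}\|\le1$, and $H\succeq(N/\kappa)I_p$ for some $\kappa\in(0,\infty)$.
\end{condition}

When $\tau=\infty$, the second part of Condition \ref{c:slope} is void and terms containing $\tau$ are dropped from minima. Thus $\mu$ need not be differentiable. If $b_0\le\mu'\le b_1$ and $|\mu''|\le b_2$ within distance $r_0$ of every $\pi^*_{ij}$, as in \citet{WWY26}, then Condition \ref{c:slope} holds with $\tau=b_2/b_0$ and $r=\min\{r_0,1/(2\tau)\}$. The bound $1$ in Condition \ref{c:cov} is a normalization of bounded covariates. Define
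\[
\chi=\sqrt{\kappa b_0},\qquad
\Lambda=1+\chi+\min\{(K\chi^3)^{1/5},(n_\omega\chi)^{1/3}\},\qquad
\eta=\zeta+\min\{\delta_2,\tau\delta_4^2\}.
\]

\begin{theorem}\label{thm:det}
There is an absolute constant $C_0$ with the following property. Suppose Conditions \ref{c:slope} and \ref{c:cov} hold. For every data set with $C_0(\delta_\infty+\Lambda\eta)<r$, the equations \eqref{eq:moment} have exactly one solution, and
\[
\|\widehat\theta-\theta^*\|_\infty\le C_0(\delta_\infty+\Lambda\eta),\qquad
\|\widehat\gamma-\gamma^*\|\le C_0\chi\eta .
\]
\end{theorem}

Call the estimator \emph{uniformly consistent} if it exists with probability tending to one and $\|\widehat\theta-\theta^*\|_\infty+\|\widehat\gamma-\gamma^*\|=o_p(1)$.

\begin{corollary}\label{cor:iff}
Suppose Conditions \ref{c:slope} and \ref{c:cov} hold with $K$, $\chi$ and $1/r$ bounded. Whatever the joint law of the edges, the moment estimator is uniformly consistent if and only if
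\[
\delta_*:=\delta_\infty+\frac1{Nb_0}\Big\|\sum_{i,j}z_{ij}\varepsilon_{ij}\Big\|=o_p(1).
\]
In that case $\|\widehat\theta-\theta^*\|_\infty+\|\widehat\gamma-\gamma^*\|\asymp\delta_*$ with probability tending to one.
\end{corollary}

For explicit rates we need a condition on the noise. Let $n_k=n$ if node $k$ is an actor and $n_k=m$ if it is an event.

\begin{condition}\label{c:noise}
For some $h>0$, we have $\Cov(X)\preceq h^2I_N$ and $(\E|g_k-\E g_k|^q)^{1/q}\le h\sqrt{qn_k}$ for all $k$ and for $q\in\{4,\max(4,\log m)\}$.
\end{condition}

Suppose the errors are sub-exponential with parameter $h_{\max}$ and have a dependency graph of maximum degree less than $d$. Bernstein's moment inequality, applied to each colour class, bounds the $q$th moment norm above by $Ch_{\max}(\sqrt{dqn_k}+dq)$. Hence Condition \ref{c:noise} holds with $h\asymp\sqrt d\,h_{\max}$ if $d\log m=O(n)$. The setting of \citet{WWY26} has $d=1$. In Example \ref{ex:latent} the edges are uncorrelated, and Hoeffding's inequality, conditionally on $U_i$ or $V_j$, gives $h=O(1)$. Put
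\[
s=\frac{h}{b_0\sqrt n},\qquad \eta_0=\frac s{\sqrt m}+\min\{s,\tau s^2\}.
\]

\begin{theorem}\label{thm:rate}
Take uniform weights, and suppose Conditions \ref{c:slope}--\ref{c:noise} hold. If $s\sqrt{\log m}+\Lambda\eta_0=o(r)$, then the moment estimator exists and is unique with probability tending to one, and
\[
\|\widehat\theta-\theta^*\|_\infty=O_p\big(s\sqrt{\log m}+\Lambda\eta_0\big),\qquad
\|\widehat\gamma-\gamma^*\|=O_p(\chi\eta_0).
\]
\end{theorem}

\begin{remark}[Comparison with earlier rates]
Take $\tau=b_2/b_0$ and $r\asymp1/\tau$, and let $b_2h/b_0^2$ be bounded away from zero, so that $\eta_0=O(\tau s^2)$. The table restates the two earlier consistency theorems in our notation. We omit a further nonnegative term from their requirements and from their rates for $\widehat\gamma$, which favours them.
\begin{center}\footnotesize
\begin{tabular}{llll}
\toprule
& Must tend to zero & Rate for $\widehat\theta$ & Rate for $\widehat\gamma$\\
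\midrule
\citet{WWY26}, $m\asymp n$ & $(K^4+\chi^2K^8)\tau s\sqrt{\log m}$ & $K^2s\sqrt{\log m}$ & $\chi^2K^7\tau s^2\log m$\\
\citet{WZY23}, undirected & $\chi^2K^2\tau s\sqrt{\log n}$ & $s\sqrt{\log n}$ & $\chi^2K\tau s^2\log n$\\
Theorem \ref{thm:rate} & $(\sqrt{\log m}+\sqrt\Lambda)\tau s$ & $s\sqrt{\log m}+\Lambda\tau s^2$ & $\chi\tau s^2$\\
\bottomrule
\end{tabular}
\end{center}
Since $H\preceq Nb_1I_p$, we have $\chi^2K\ge1$ and $\Lambda\le4\chi^2K^{6/5}$. Either earlier requirement therefore implies ours, and reduces our rate for $\widehat\theta$ to $s\sqrt{\log m}$.
\end{remark}

The next theorem shows that, for $\kappa b_0\ge4$, neither rate can be improved, even with independent Gaussian edges and a smooth mean function.

\begin{theorem}\label{thm:lower}
There are absolute constants $c_0>0$ and $n_0$ with the following property. Take uniform weights, let $m\ge n\ge n_0$, and let $b_0\le b_1$, $r$, $\tau$, $\kappa$, $h$ satisfy $\kappa b_0\ge4$ and $s\sqrt{\log m}+\Lambda\eta_0\le c_0r$. For each of the inequalities
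\[
\|\widehat\theta-\theta^*\|_\infty\ge c_0\big(s\sqrt{\log m}+\Lambda\eta_0\big),\qquad
\|\widehat\gamma-\gamma^*\|\ge c_0\chi\eta_0,
\]
there is a model in which, with probability at least $1/4$, the moment estimator exists uniquely and satisfies that inequality. The model has $p=1$, a smooth increasing $\mu$ and independent $N(\mu(\pi_{ij}^*),h^2)$ edges, and it satisfies \eqref{eq:b} and Conditions \ref{c:slope}--\ref{c:noise} with the given constants.
\end{theorem}

\begin{remark}
Fix $b_0,h,r$ and $\kappa\ge4/b_0$, impose no smoothness ($\tau=\infty$), and let $\log m=o(n)$. By Theorems \ref{thm:rate} and \ref{thm:lower}, the worst-case error of $\widehat\theta$ has exact order
\[
\sqrt{\frac{\log m}{n}}+\frac{\min(K^{1/5},n^{1/3})}{\sqrt n}.
\]
Consistency thus needs no upper bound on $b_1$. However, very unequal slopes can slow the rate to $n^{-1/6}$, even when $m=n$.
\end{remark}

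\subsection{Asymptotic normality}

We now keep the design well conditioned and allow heavy tails, local dependence and unequal numbers of actors and events.

\begin{condition}\label{c:reg}
The weights are uniform, $w_{ij}=\mu'(\pi^*_{ij})$, and \eqref{eq:b} and Conditions \ref{c:slope} and \ref{c:cov} hold with fixed $b_0,b_1,\kappa,r$. The derivatives $\mu''$ and $\mu'''$ are uniformly bounded on the intervals $[\pi^*_{ij}-r,\pi^*_{ij}+r]$.
\end{condition}

\begin{condition}\label{c:tail}
The edges have a dependency graph of bounded degree. For some fixed $q\in[2,3]$, the variables $|\varepsilon_{ij}|^q$ are uniformly integrable over $i,j,m,n$, and $m=O(n^{q-1})$. If $q=3$, we require $m=o(n^2)$.
\end{condition}

Let $v_i=\sum_jw_{ij}$, $v_{m+j}=\sum_iw_{ij}$ and $G_k=(g_k-\E g_k)/v_k$, and define
\[
B=\frac12\sum_{i,j}\tilde z_{ij}\,\mu''(\pi^*_{ij})\,(\E G_i^2+\E G_{m+j}^2),\qquad
\Sigma=\Cov\Big(\sum_{i,j}\tilde z_{ij}x_{ij}\Big).
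\]

\begin{theorem}\label{thm:normal}
Under Conditions \ref{c:reg} and \ref{c:tail}, the moment estimator is uniformly consistent. For fixed $i$ and $j$,
\begin{gather}
\widehat\alpha_i-\alpha_i^*=G_i+G_{m+n}+O_p(n^{-1}),\qquad
\widehat\beta_j-\beta_j^*=G_{m+j}-G_{m+n}+O_p(n^{-1}),\label{eq:rep1}\\
\widehat\gamma-\gamma^*=H^{-1}\Big(\sum_{k,l}\tilde z_{kl}\varepsilon_{kl}-B\Big)+o_p(N^{-1/2}).\label{eq:rep2}
\end{gather}
Suppose also that the eigenvalues of $\Cov(X)$ are bounded away from zero. Then each error in \eqref{eq:rep1}, divided by the standard deviation of its leading term, converges in distribution to $N(0,1)$, and $\Sigma^{-1/2}\{H(\widehat\gamma-\gamma^*)+B\}$ converges in distribution to $N(0,I_p)$.
\end{theorem}

The vector $B$ is the familiar incidental parameter bias \citep{FW16,WWY26}. Dependence affects it only through the variances of the degrees.

\begin{remark}
The restriction $m=O(n^{q-1})$ cannot be relaxed. If $m/n^{q-1}\to\infty$, let the errors be independent, equal to $n$ and to $-n$ with probability $1/(2N)$ each, and zero otherwise. Then $\E|\varepsilon_{ij}|^q\to0$, so uniform integrability holds. With probability tending to $1/e$, exactly one error is nonzero and $\delta_\infty=1/b_0$. By Corollary \ref{cor:iff}, uniform consistency fails for every design satisfying Condition \ref{c:reg}.
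\end{remark}

\section{Applications}
\label{sec:app}

Both mean functions below satisfy $|\mu''|\le\mu'$. Condition \ref{c:slope} therefore holds with $w_{ij}=\mu'(\pi_{ij}^*)$, $r=\log2$ and $\tau=1$ at every parameter value. Let $\rho=N^{-1}\sum_{i,j}\E x_{ij}$ and $g_{\min}=\min_k\E g_k$.

\subsection{The logistic model}

Let the edges be binary, with $\mu(t)=e^t/(1+e^t)$.

\begin{corollary}\label{cor:logit}
Suppose $\|\gamma^*\|=O(1)$, the $\pi_{ij}^*$ are uniformly bounded above, and Condition \ref{c:cov} holds with $\kappa\rho=O(1)$. For any joint law of the edges, uniform consistency is equivalent to
\[
\max_k\Big|\frac{g_k}{\E g_k}-1\Big|+\frac1{N\rho}\Big\|\sum_{i,j}z_{ij}\varepsilon_{ij}\Big\|=o_p(1).
\]
If the edges are independent and $g_{\min}/\log m\to\infty$, then it holds, with
\[
\|\widehat\theta-\theta^*\|_\infty=O_p\bigg(\sqrt{\frac{\log m}{g_{\min}}}\bigg),\qquad
\|\widehat\gamma-\gamma^*\|=O_p\Big(\frac1{\sqrt{N\rho}}+\frac1{g_{\min}}\Big).
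\]
\end{corollary}

\begin{proof}
We have $w_{ij}\asymp\E x_{ij}\asymp e^{\alpha_i^*+\beta_j^*}$. Take $\omega_i\propto e^{\alpha_i^*}$ and $\omega_{m+j}\propto e^{\beta_j^*}$. Then \eqref{eq:b} holds with $b_0\asymp b_1\asymp\rho$, we have $Nb_0\omega_k\asymp\E g_k$, and $K,\chi,\Lambda$ are bounded. The first claim is Corollary \ref{cor:iff}. Under independence, Bernstein's inequality gives $\delta_\infty=O_p(\sqrt{\log m/g_{\min}})$, and $\E\delta_4^4=O(g_{\min}^{-2})$. Also $\E\zeta^2=p/(Nb_0)$, because $x_{ij}$ has variance $w_{ij}$. Now apply Theorem \ref{thm:det}.
\end{proof}

The illustration in \citet{WWY26} has homogeneous degrees and $\kappa\asymp1/\rho$. In that situation $g_{\min}\asymp n\rho$, so their requirement $\rho\gg(\log n/n)^{1/20}$ becomes $\rho\gg(\log m)/n$. This order is needed. If $n\rho$ is at most a small multiple of $\log m$, each actor is isolated with probability at least $m^{-1/2}$, so \eqref{eq:moment} has no solution with probability tending to one.

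\subsection{The Poisson model}

Let $\mu(t)=e^t$. Then \eqref{eq:moment} defines the Poisson pseudo-likelihood estimator, whatever the actual law of the weights.

\begin{corollary}
Suppose $\|\gamma^*\|=O(1)$ and Condition \ref{c:cov} holds with $\kappa\rho=O(1)$. The equivalence in Corollary \ref{cor:logit} holds for any joint law. Its rates hold for independent Poisson edges with $g_{\min}/\log m\to\infty$.
\end{corollary}

The proof is the same, since now $w_{ij}=\E x_{ij}\asymp e^{\alpha_i^*+\beta_j^*}$ without any bound on $\pi^*_{ij}$. Moreover $B=0$, because $\mu''(\pi_{ij}^*)=w_{ij}$ and the array $w_{ij}\tilde z_{ij}$ has zero row and column sums. Under the conditions of Theorem \ref{thm:normal}, the absence of asymptotic bias noted by \citet{FW16} therefore persists with heavy tails and local dependence.

\section{Summary and discussion}
\label{sec:disc}

We have bounded the error of the moment estimator by a deterministic inequality. From it we derived a consistency criterion for well-conditioned designs, rates that are sharp when $\kappa b_0\ge4$, and a normal limit for smooth, well-conditioned models with locally dependent edges.

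Three limitations remain. First, Theorem \ref{thm:lower} concerns the worst case of the moment estimator over a class of mean functions. It is not a minimax bound over all estimators, and a particular link may allow better rates. Second, we have not proved sharpness for $\kappa b_0<4$. Third, confidence regions based on Theorem \ref{thm:normal} require estimates of $B$ and $\Sigma$, whose accuracy under dependence and heavy tails we have not studied.

\appendix
\section{Proofs}

Operations on $m\times n$ arrays are entrywise. Put
\[
\ip{u}{u'}=\sum_{i,j}\omega_i\omega_{m+j}u_{ij}u'_{ij},\qquad
\|u\|_q=\ip{1}{|u|^q}^{1/q},\qquad \|u\|_W=\ip{Wu}{u}^{1/2},
\]
where $W$ is a positive array. Orthogonality refers to $\ip\cdot\cdot$. Node $k$ has \emph{mass} $\omega_k$, and cell $(i,j)$ has mass $\omega_i\omega_{m+j}$. The row and column means of an array $y$ are $\bar y_i=\sum_j\omega_{m+j}y_{ij}$ and $\bar y_{m+j}=\sum_i\omega_iy_{ij}$.

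For $f\in\R^{m+n}$, let $(\nabla f)_{ij}=f_i-f_{m+j}$. The additive arrays form the space $\cA=\{\nabla f\}$, and we set $\cM=\{u+z^\top\gamma:u\in\cA,\gamma\in\R^p\}$. Every $u\in\cA$ equals $\nabla f$ for a \emph{centred} $f$, meaning that
\[
\sum_i\omega_if_i=-\sum_j\omega_{m+j}f_{m+j}=:f_0 .
\]
Then $\ip u1=2f_0$, and for every $\psi\in\R^{m+n}$,
\begin{equation}\label{eq:green}
\ip{u}{\nabla\psi}=\sum_i\omega_i\psi_i(f_i+f_0)+\sum_j\omega_{m+j}\psi_{m+j}(f_{m+j}-f_0).
\end{equation}

\subsection{Two lemmas on additive arrays}

\begin{lemma}\label{lem:one}
Let $W\ge1$, $u\in\cA$ and $Wu-y\perp\cA$. Then $\ip{W}{|u|^q}^{1/q}\le4|\bar y|_q$ for $2\le q<\infty$, and $\|u\|_\infty\le4|\bar y|_\infty$.
\end{lemma}

\begin{proof}
Write $u=\nabla f$ with $f$ centred, and let $\psi=|f|^{q-2}f$. Entrywise, $u\nabla\psi\ge2^{2-q}|u|^q\ge0$. By H\"older's inequality,
\begin{equation}\label{eq:test}
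\ip{u}{\nabla\psi}\le\ip{Wu}{\nabla\psi}=\ip{y}{\nabla\psi}\le2|\bar y|_q|f|_q^{q-1}.
\end{equation}
For $q=2$, the left side equals $2|f|_2^2+2f_0^2$ by \eqref{eq:green}, so $|f_0|\le|f|_2\le|\bar y|_2$. For general $q$, it is at least $2|f|_q^q-2|f_0||f|_q^{q-1}$, so $|f|_q\le2|\bar y|_q$. Returning to \eqref{eq:test}, we get $2^{2-q}\ip W{|u|^q}\le(2|\bar y|_q)^q$. This proves the first claim. The second follows by letting $q\to\infty$.
\end{proof}

The next lemma measures how far the degree parameters can move in response to a change in the covariate term.

\begin{lemma}\label{lem:two}
Let $1\le W\le K$ and $D=u+y$, where $u\in\cA$ and $WD\perp\cA$. If $\|y\|_\infty\le a$ and $\|D\|_2\le\sigma$ with $a,\sigma>0$, then, for an absolute constant $C$,
\[
\|u\|_\infty\le C\big[\sigma+a+\min\{(Ka^3\sigma^2)^{1/5},(n_\omega a\sigma^2)^{1/3}\}\big].
\]
\end{lemma}

\begin{proof}
Write $u=\nabla f$ with $f$ centred, so that $|f_0|\le(\sigma+a)/2$. Suppose that $T\ge\sigma+3a$ and $\max_kf_k>2T$. We shall show that
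\begin{equation}\label{eq:T}
T^5\le1280Ka^3\sigma^2\qquad\text{and}\qquad T^3\le32n_\omega a\sigma^2 .
\end{equation}
This bounds $\max_kf_k$ as required, and the same argument for $-D$ bounds $-\min_kf_k$.

Let $A(t)$ be the mass of $\{k:f_k>t\}$. Note that $|f_0|+a\le T/2$. If $f_k>T$, then $|\bar D_k|\ge T/2$. Since $\sum_k\omega_k\bar D_k^2\le2\sigma^2$, we obtain
\begin{equation}\label{eq:cheb}
A(T)\le8\sigma^2/T^2.
\end{equation}

Fix $t\ge T$ and put $\psi_k=1\{f_k>t\}$. Let $\mathcal C$ be the set of cells with exactly one endpoint in $\{f>t\}$. Its mass is at most $A(t)$. Off $\mathcal C$ we have $\nabla\psi=0$, and on $\mathcal C$ we have $u\nabla\psi=|u|$ and $D\nabla\psi\ge|u|-a$. Let $J(t)$ be the mass of the cells in $\mathcal C$ with $|u|<a$. Since $W(|u|-a)\ge|u|-a-Ka1\{|u|<a\}$, identity \eqref{eq:green} gives
\[
0=\ip{WD}{\nabla\psi}\ge\ip u{\nabla\psi}-aA(t)-KaJ(t)\ge(t-|f_0|-a)A(t)-KaJ(t).
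\]
Therefore
\begin{equation}\label{eq:cut}
TA(t)\le2KaJ(t).
\end{equation}
A cell counted in $J(t)$ has one endpoint with $f\in(t-a,t]$ and the other with $f\in(t,t+a)$. Hence
\[
J(t)\le\{A(t-a)-A(t)\}\{A(t)-A(t+a)\}.
\]
Put $d=\sqrt{A(t-a)}-\sqrt{A(t+a)}$. The first factor is at most $2d\sqrt{A(t)}+d^2$, and the second is at most $\min\{2d\sqrt{A(t)},A(t)\}$. Thus $J(t)\le5d^2A(t)$, and by \eqref{eq:cut},
\begin{equation}\label{eq:drop}
\sqrt{A(t-a)}-\sqrt{A(t+a)}\ge\sqrt{T/(10Ka)}\qquad\text{whenever }A(t)>0.
\end{equation}

Let $L=\lfloor T/(2a)\rfloor\ge T/(4a)$ and $t_l=T+(2l-1)a$ for $1\le l\le L$. Each $t_l$ is below $2T$, so $A(t_l)>0$. Summing \eqref{eq:drop} over these levels gives $A(T)\ge T^3/(160Ka^3)$. Also $J(t_l)>0$ by \eqref{eq:cut}, so each of the disjoint intervals $(t_l-a,t_l+a)$ contains the value of $f$ at some event. This gives $A(T)\ge L/n_\omega\ge T/(4an_\omega)$. Comparing both lower bounds with \eqref{eq:cheb} proves \eqref{eq:T}.
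\end{proof}

\subsection{Proofs of Theorem \ref{thm:det}, Corollary \ref{cor:iff} and Theorem \ref{thm:rate}}

\begin{proof}[Proof of Theorem \ref{thm:det}]
\emph{Step 1: a global problem.} Divide $w_{ij}$, $\varepsilon_{ij}$ and $\mu(\pi^*_{ij}+t)-\mu(\pi^*_{ij})$ by $Nb_0\omega_i\omega_{m+j}$, and call the results $\varpi_{ij}$, $e_{ij}$ and $\phi_{ij}(t)$. Then $1\le\varpi\le K$, the row and column means of $e$ are the $\bar e_k$, and
\[
\varpi\tilde z\perp\cA,\qquad \bar H:=H/(Nb_0)\succeq\chi^{-2}I_p,\qquad
\zeta=\|\bar H^{-1/2}\ip e{\tilde z}\|.
\]
Redefine $\phi_{ij}$ outside $[-r,r]$ by continuing it linearly with slope $\varpi_{ij}$. All its difference quotients now lie in $[\varpi_{ij}/2,2\varpi_{ij}]$, and $R_{ij}(t)=\phi_{ij}(t)-\varpi_{ij}t$ satisfies $|R_{ij}(t)|\le\varpi_{ij}\min(|t|,\tau t^2)$ on $\R$.

The function $u\mapsto\ip1{\int_0^u\phi}-\ip eu$ is strongly convex. Let $\tD$ and $\hD$ be its minimizers over $\cA$ and $\cM$, so that
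\begin{equation}\label{eq:foc}
\phi(\tD)-e\perp\cA,\qquad\phi(\hD)-e\perp\cM .
\end{equation}

\emph{Step 2: the fit with $\gamma=\gamma^*$.} We can write $2\phi(\tD)=W_0\tD$ with $W_0\ge\varpi$. Lemma \ref{lem:one} with $y=2e$ gives
\begin{equation}\label{eq:oracle}
\|\tD\|_\infty\le8\delta_\infty,\qquad\ip{\varpi}{|\tD|^q}^{1/q}\le8\delta_q\quad(2\le q<\infty).
\end{equation}
In particular, $\|R(\tD)/\varpi\|_\varpi\le\min(8\delta_2,64\tau\delta_4^2)$.

\emph{Step 3: the regression coefficient.} Write $D=\hD-\tD=u+z^\top\Gamma$ with $u\in\cA$, and $\phi(\hD)-\phi(\tD)=WD$ with $\varpi/2\le W\le2\varpi$. By \eqref{eq:foc} and $\varpi\tilde z\perp\cA$,
\begin{equation}\label{eq:score}
WD\perp\cA,\qquad\ip{WD}{\tilde z}=\ip{e-R(\tD)}{\tilde z}.
\end{equation}
The $\varpi$-weighted residual of $D$ from $\cA$ is $\tilde z^\top\Gamma$. Hence
\[
\|\Gamma\|/\chi\le(\Gamma^\top\bar H\Gamma)^{1/2}=\|\tilde z^\top\Gamma\|_\varpi\le\|D\|_\varpi .
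\]
By \eqref{eq:score} and the Cauchy--Schwarz inequality,
\[
\tfrac12\|D\|_\varpi^2\le\ip{WD}{D}=\ip{e-R(\tD)}{\tilde z^\top\Gamma}\le\big(\zeta+\|R(\tD)/\varpi\|_\varpi\big)\|D\|_\varpi .
\]
We conclude that
\begin{equation}\label{eq:D}
\|D\|_2\le\|D\|_\varpi\le128\eta,\qquad\|\Gamma\|\le128\chi\eta .
\end{equation}

\emph{Step 4: the degree parameters.} If $\eta=0$, then $u=0$. Otherwise apply Lemma \ref{lem:two} with the array $2W\in[1,4K]$, $y=z^\top\Gamma$, $\sigma=128\eta$ and $a=\chi\sigma$. It gives $\|u\|_\infty\le C\Lambda\eta$. So $\hD$ and its additive part $u'=\tD+u$ are both bounded by a constant times $\delta_\infty+\Lambda\eta$. For $C_0$ large, $\|\hD\|_\infty<r$. The redefinition of $\phi$ is then immaterial, and \eqref{eq:foc} says that $\widehat\pi=\pi^*+\hD$ solves \eqref{eq:moment}. The error bounds follow from
\[
\widehat\gamma-\gamma^*=\Gamma,\qquad\widehat\alpha_i-\alpha_i^*=u'_{in},\qquad\widehat\beta_j-\beta^*_j=u'_{1j}-u'_{1n}.
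\]

If $\pi$ is another solution, then $\sum_{i,j}\{\mu(\pi_{ij})-\mu(\widehat\pi_{ij})\}(\pi_{ij}-\widehat\pi_{ij})=0$. Since $\mu$ is nondecreasing and is strictly increasing near each $\widehat\pi_{ij}$, we get $\pi=\widehat\pi$. As $H$ is nonsingular, the parameters coincide.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:iff}]
Apply Lemma \ref{lem:two} to each coordinate of $\tilde z$, with $W=\varpi$, $a=1$ and $\sigma=\sqrt K$. It shows that $\tilde z$ is bounded. The coordinates of $z-\tilde z$ are thus bounded additive arrays, and $\|\ip e{z-\tilde z}\|\le C\delta_\infty$. Hence $\eta\le\zeta+\delta_\infty\le C\delta_*$, and Theorem \ref{thm:det} gives sufficiency and the upper bound.

Conversely, suppose a solution $\pi^*+\Delta$ has $\|\Delta\|_\infty\le r$. Then $|\phi(\Delta)|\le2K\|\Delta\|_\infty$, and \eqref{eq:moment} gives
\[
\delta_*\le4K\|\Delta\|_\infty\le8K\big(\|\widehat\theta-\theta^*\|_\infty+\|\widehat\gamma-\gamma^*\|\big).\qedhere
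\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:rate}]
For both values of $q$ in Condition \ref{c:noise}, $(\E|\bar e_k|^q)^{1/q}\le s\sqrt q$. With $q=\max(4,\log m)$, this gives
\begin{equation}\label{eq:mom}
\E\delta_4^4\le16s^4,\qquad\E\delta_\infty\le(2m)^{1/q}s\sqrt q\le Cs\sqrt{\log m}.
\end{equation}
Since $\sum_{i,j}\tilde z_{ij}\tilde z_{ij}^\top\preceq H/b_0$, the covariance bound gives
\begin{equation}\label{eq:zeta}
\E\zeta^2\le ph^2/(Nb_0^2)=ps^2/m.
\end{equation}
Thus $\eta=O_p(\eta_0)$, and Theorem \ref{thm:det} applies with probability tending to one.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}

Weights are uniform here, and $\lambda=\chi/2\ge1$. We first construct a design that attains Lemma \ref{lem:two}. It contains a ladder of small groups of nodes joined by steep slopes, along which an error in $\gamma$ accumulates.

\begin{lemma}\label{lem:design}
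For each $\xi\in(0,1/2]$ there is $c_\xi>0$ with the following property. If $n\ge16/\xi^2$, there are arrays $\varpi$ and $y$, with $1\le\varpi\le K$ and $\|y\|_\infty\le\lambda$, such that:
\begin{enumerate}
\item[(i)] $\varpi\equiv1$ on at least half of the rows;
\item[(ii)] the $\varpi$-weighted residual $\tilde y$ of $y$ from $\cA$ has $\||\tilde y|-1\|_2\le\xi$ and $\|\tilde y\|_\varpi\le2$;
\item[(iii)] every $u\in\cA$ with $\|y+u\|_\varpi\le4$ has $\|u\|_\infty\ge c_\xi\Lambda-5$.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{checkerboard} on a set of rows and columns is obtained by discarding at most one row and one column to make their numbers even, placing alternating signs $\pm1$ on the remaining block, and placing zeros elsewhere. Its row and column sums vanish.

Let $L\ge0$ be the largest integer with
\begin{equation}\label{eq:L}
L^5\lambda^2\le\xi^4K/800^2,\qquad L^3\lambda^2\le\xi^2n/100 .
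\end{equation}
By maximality and $\lambda\ge(1+\chi)/3$, we have $(L+1)\lambda\ge8c_\xi\Lambda$ for some $c_\xi>0$ depending only on $\xi$.

If $L=0$, let $\varpi=1$ and $y=y^0+\lambda-1$, where $y^0$ is a checkerboard on all the nodes. Then $\tilde y=y^0$, so (i) and (ii) hold. In (iii), $|\ip{y+u}1|\le4$ forces $\|u\|_\infty\ge\lambda-5$.

Now let $L\ge1$ and $\nu=\xi^2/(100L^3\lambda^2)\ge1/n$. Choose disjoint sets $V_0,\dots,V_L$ of nodes, each of mass in $[\nu,2\nu]$, where $V_l$ consists of actors for even $l$ and of events for odd $l$. Their total mass is at most $4L\nu\le\xi^2/25$. Call a cell a \emph{rung} if it joins $V_{l-1}$ to $V_l$ for some $l$. Let $\varpi=K$ on the rungs and $\varpi=1$ elsewhere. This gives (i).

Let $f^\circ=l\lambda$ on $V_l$ and $f^\circ=0$ on the other nodes. Let $y^1=\nabla f^\circ$ on the rungs, where it equals $\pm\lambda$, and $y^1=0$ elsewhere. Let $y^0$ be a checkerboard on the nodes outside $\bigcup_lV_l$, and put $y=y^0+y^1$. The supports are disjoint, so $\|y\|_\infty\le\lambda$. Since $\varpi y^0=y^0\perp\cA$, the array $\tilde y-y^0$ is the residual of $y^1$. Therefore
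\[
\|\tilde y-y^0\|_\varpi^2\le\|y^1-\nabla f^\circ\|_\varpi^2\le\|\nabla f^\circ\|_2^2\le\sum_k\omega_k(f^\circ_k)^2\le2\nu L^3\lambda^2=\xi^2/50 .
\]
The cells where $y^0=0$ have mass at most $\xi^2/25+2/n\le\xi^2/4$. These two bounds give (ii).

For (iii), write $u=\nabla f$ and let $F_l$ be the average of $f^\circ+f$ over $V_l$. On the rungs, $y+u=\nabla(f^\circ+f)$. By the Jensen and Cauchy--Schwarz inequalities,
\[
16\ge K\nu^2\sum_{l=1}^L(F_l-F_{l-1})^2\ge K\nu^2(F_L-F_0)^2/L .
\]
By \eqref{eq:L}, this implies $|F_L-F_0|\le400\xi^{-2}L^{7/2}\lambda^2K^{-1/2}\le L\lambda/2$. So the averages of $f$ over $V_L$ and $V_0$ differ by at least $L\lambda/2$. Since $\max f-\min f\le2\|u\|_\infty$, we get $\|u\|_\infty\ge L\lambda/4\ge c_\xi\Lambda$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Replacing $\tau$ by $\min(\tau,1/s)$ leaves $\eta_0$ unchanged, so we may assume $\tau<\infty$. Write $s_*=\min(s,\tau s^2)$. Independent Gaussian errors of variance $h^2$ satisfy Condition \ref{c:noise}. By \eqref{eq:mom}, there is an absolute $C_1\ge1$ such that
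\begin{equation}\label{eq:ev1}
\delta_4\le C_1s,\qquad\delta_\infty\le C_1s\sqrt{\log m}
\end{equation}
with probability at least $0.95$. Take $\varpi$ and $y$ from Lemma \ref{lem:design} with $\xi=1/(640\cdot64C_1^2)$.

\emph{Step 1: the model.} The function $\Psi(t)=(\sqrt{1+\tau^2t^2}-1)/(2\tau)$ is smooth, even and convex, with
\[
|\Psi'|\le\tfrac12,\qquad\tfrac15\min(|t|,\tau t^2)\le\Psi(t)\le\min(|t|,\tau t^2).
\]
Set $z=y/\lambda$, $\gamma^*=0$, $\alpha_i^*=3rni$ and $\beta_j^*=3r(j-n)$. The $\pi^*_{ij}$ are distinct multiples of $3r$. We can therefore choose a smooth increasing $\mu$ with
\[
\mu(\pi_{ij}^*+t)-\mu(\pi^*_{ij})=b_0\{\varpi_{ij}t+\mathrm{sgn}(\tilde y_{ij})\Psi(t)\},\qquad|t|\le r .
\]
Then \eqref{eq:b} and Condition \ref{c:slope} hold with $w=b_0\varpi$. Condition \ref{c:cov} holds because $\|\tilde y\|_2\ge1/2$, so that $\bar H=\|\tilde y\|_\varpi^2/\lambda^2\ge\chi^{-2}$.

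\emph{Step 2: the score is large.} The variables $\bar e_1,\dots,\bar e_m$ are independent $N(0,s^2)$. Let $\mathcal I$ be the set of rows in Lemma \ref{lem:design}(i). Since $|\mathcal I|\ge m/2$ and $\E|\bar e_i|>0.79s$, for $n_0$ large we have
\begin{equation}\label{eq:ev2}
m^{-1}\sum_{i\in\mathcal I}|\bar e_i|\ge s/4
\end{equation}
with probability at least $0.95$. The ratio in
\begin{equation}\label{eq:ev3}
-3\le\frac{\sqrt m\,\ip e{\tilde y}}{s\|\tilde y\|_2}\le-\frac14
\end{equation}
is standard normal, so \eqref{eq:ev3} has probability at least $0.39$. We work on the event, of probability at least $1/4$, where \eqref{eq:ev1}--\eqref{eq:ev3} all hold. There $\zeta\le3s/\sqrt m$ and $\eta\le C\eta_0$. For $c_0$ small, Theorem \ref{thm:det} applies and $\|\tD\|_\infty<r$. We use the notation of its proof.

For $i\in\mathcal I$, equation \eqref{eq:foc} gives $|\bar e_i|\le2n^{-1}\sum_j|\tD_{ij}|$. Hence $\|\tD\|_1\ge s/8$, and by Jensen's inequality $\ip1{\Psi(\tD)}\ge\Psi(s/8)\ge s_*/320$. By \eqref{eq:oracle}, $\|\Psi(\tD)\|_2\le64C_1^2s_*$. Lemma \ref{lem:design}(ii) now gives
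\[
\ip{R(\tD)}{\tilde y}=\ip{|\tilde y|}{\Psi(\tD)}\ge s_*/320-64C_1^2\xi s_*=s_*/640 .
\]
Together with \eqref{eq:ev3}, this yields
\begin{equation}\label{eq:S}
\ip{e-R(\tD)}{\tilde y}\le-\eta_0/640 .
\end{equation}

\emph{Step 3: the errors are large.} Let $W$ be as in \eqref{eq:score}, and let $u^\circ$ minimize $\|y+u\|_W$ over $u\in\cA$. Since $WD\perp\cA$, we have $D=(\Gamma/\lambda)(y+u^\circ)$. By minimality, $\|y+u^\circ\|_W^2\le\|\tilde y\|_W^2\le8$, so $\|y+u^\circ\|_\varpi\le4$. By \eqref{eq:score}, the left side of \eqref{eq:S} equals $(\Gamma/\lambda)\|y+u^\circ\|_W^2$. Therefore
\[
|\widehat\gamma-\gamma^*|=|\Gamma|\ge\lambda\eta_0/5120,
\]
which is the second inequality of the theorem.

The additive part of $\hD$ is $\tD+(\Gamma/\lambda)u^\circ$. By Lemma \ref{lem:design}(iii), \eqref{eq:oracle} and $\eta_0\le2s$, there are absolute constants $c_2,C_2>0$ with
\[
\|\widehat\theta-\theta^*\|_\infty\ge c_2\Lambda\eta_0-C_2s\sqrt{\log m}.
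\]
If $c_2\Lambda\eta_0\ge2C_2s\sqrt{\log m}$, this proves the first inequality.

Otherwise use the model with $\mu(t)=b_0t$ and $z$ a checkerboard on all the nodes. It satisfies the conditions, since $\bar H\ge1/4\ge\chi^{-2}$. The estimator always exists uniquely, and $\widehat\alpha_i-\alpha_i^*-\bar e_i$ does not depend on $i$. For $n_0$ large, the range of $\bar e_1,\dots,\bar e_m$ exceeds $s\sqrt{\log m}$ with probability at least $1/2$. Then $\|\widehat\theta-\theta^*\|_\infty\ge s\sqrt{\log m}/2$, which suffices in this case.
\end{proof}

\subsection{Proof of Theorem \ref{thm:normal}}

We use three known results. Let $Y_l$ be centred variables with a dependency graph of bounded degree, and let $S=\sum_lY_l$. Applying the inequalities of \citet{Ros70} and \citet{BE65} to each colour class gives
\begin{align}
\E|S|^t&\le C\Big\{\Big(\sum_l\E Y_l^2\Big)^{t/2}+\sum_l\E|Y_l|^t\Big\}&&(t\ge2),\label{eq:ros}\\
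\E|S|^t&\le C\sum_l\E|Y_l|^t&&(1\le t\le2).\label{eq:be}
\end{align}
If $\E S^2=1$, the Wasserstein distance from $S$ to $N(0,1)$ is at most
\begin{equation}\label{eq:stein}
C\sum_l\E|Y_l|^3+C\Big(\sum_l\E Y_l^4\Big)^{1/2};
\end{equation}
see \citet[Section 3.2]{Ross11}. The constants depend only on $t$ and the degree bound. Below, constants may also depend on those in Conditions \ref{c:reg} and \ref{c:tail}. We have $|R(t)|\le Ct^2$ and $|G_k|\le|\bar e_k|$, and $\tilde z$ is bounded by the proof of Corollary \ref{cor:iff}.

\emph{Step 1: consistency.} By \eqref{eq:ros}, $\Cov(X)\preceq CI_N$ and $\delta_q=O_p(n^{-1/2})$. By \eqref{eq:zeta}, $\E\zeta^2=O(1/N)$. Since $N=O(n^q)$, uniform integrability gives
\[
\P\big(\max_{i,j}|\varepsilon_{ij}|>n\big)\le Nn^{-q}\max_{i,j}\E|\varepsilon_{ij}|^q1\{|\varepsilon_{ij}|>n\}\to0 .
\]
The truncated errors $\varepsilon_{ij}1\{|\varepsilon_{ij}|\le n\}$ have means $O(1/n)$. Splitting at $\sqrt n$ shows that their absolute moments of order $2q$ are uniformly $o(n^q)$. By \eqref{eq:ros}, each centred row or column average of them has absolute moment of order $2q$ at most $O(n^{-q})+n^{1-2q}o(n^q)=o(n^{1-q})$. A union bound over the $O(n^{q-1})$ nodes gives $\delta_\infty=o_p(1)$. Theorem \ref{thm:det} now yields uniform consistency, and we work on the event where it applies. We also record that
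\begin{equation}\label{eq:d3}
\delta_3^3\le\delta_\infty^{3-q}\delta_q^q=o_p(N^{-1/2}).
\end{equation}
For $q<3$ this uses $N=O(n^q)$, and for $q=3$ it uses $N=o(n^3)$.

\emph{Step 2: an entrywise expansion.} Let $\iota=\delta_2+\zeta=O_p(n^{-1/2})$. By \eqref{eq:oracle} and \eqref{eq:D}, $\|\hD\|_2+\|\Gamma\|\le C\iota$. Testing \eqref{eq:foc} against $\tilde z$ gives
\begin{equation}\label{eq:exact}
\bar H\Gamma=\ip{e-R(\hD)}{\tilde z},
\end{equation}
so $\|\Gamma\|\le C(\zeta+\iota^2)=O_p(1/n)$. Since $\hD-z^\top\Gamma$ is additive,
\begin{equation}\label{eq:four}
\hD_{ij}=\hD_{il}+\hD_{kj}-\hD_{kl}+O(\|\Gamma\|)\qquad\text{for all }i,j,k,l.
\end{equation}
Write $\phi(\hD)=W'\hD$ with $1/2\le W'\le2K$. Average \eqref{eq:four} over $(k,l)$ with weights proportional to $W'_{il}W'_{kj}$. The row and column equations in \eqref{eq:foc} then give
\begin{equation}\label{eq:point}
|\hD_{ij}|\le C(|\bar e_i|+|\bar e_{m+j}|+\iota).
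\end{equation}
Next average \eqref{eq:four} with weights $w_{il}w_{kj}/(v_iv_{m+j})$. By the same equations and \eqref{eq:point},
\[
\hD_{ij}=G_i+G_{m+j}-\ip{y^{ij}}{\hD}+O(\bar e_i^2+\bar e_{m+j}^2+\iota^2+\zeta),
\]
where $y^{ij}_{kl}=Nw_{il}w_{kj}/(v_iv_{m+j})\le K^2$. Let $u^{ij}\in\cA$ satisfy $\varpi u^{ij}-y^{ij}\perp\cA$. This array is nonrandom, and $\|u^{ij}\|_\infty\le4K^2$ by Lemma \ref{lem:one}. By \eqref{eq:foc},
\[
\ip{y^{ij}}{\hD}=\ip{u^{ij}}{\varpi\hD}+O(\|\Gamma\|)=\ip{u^{ij}}e+O(\iota^2+\zeta).
\]
Put $Z_{ij}=\zeta+|\ip{u^{ij}}e|$, so that $\E Z_{ij}^2\le C/N$. We have shown that
\begin{equation}\label{eq:lin}
|\hD_{ij}-G_i-G_{m+j}|\le C(\bar e_i^2+\bar e_{m+j}^2+\iota^2+Z_{ij}).
\end{equation}
For any nonrandom choice of cell, the right side is $O_p(1/n)$. Taking the cells $(i,n)$, $(1,j)$ and $(1,n)$ proves \eqref{eq:rep1}.

\emph{Step 3: the quadratic term.} By \eqref{eq:point}, \eqref{eq:lin} and \eqref{eq:d3},
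\[
\frac1N\sum_{i,j}\Big\{|\hD_{ij}|^3+\big|\hD_{ij}^2-(G_i+G_{m+j})^2\big|\Big\}\le C(\delta_3^3+\zeta^3+\iota\|Z\|_2)=o_p(N^{-1/2}).
\]
A Taylor expansion in \eqref{eq:exact} therefore gives
\[
H\Gamma=\sum_{i,j}\tilde z_{ij}\varepsilon_{ij}-Q+o_p(\sqrt N),\qquad
Q=\frac12\sum_{i,j}\tilde z_{ij}\mu''(\pi^*_{ij})(G_i+G_{m+j})^2 .
\]
It remains to show that $Q=B+o_p(\sqrt N)$.

Each coordinate of $Q$ is a quadratic form $\sum_{I,I'}M_{II'}\varepsilon_I\varepsilon_{I'}$ over pairs of cells, with
\[
|M_{II'}|\le C\big(n^{-1}1\{\text{same row}\}+m^{-1}1\{\text{same column}\}+N^{-1}\big).
\]
The last term comes from the products $G_iG_{m+j}$. Thus $\max|M_{II'}|=O(1/n)$ and $\sum M_{II'}^2=O(m)$. Call two cells \emph{near} if they are equal or adjacent in the dependency graph, and \emph{far} otherwise. There are $O(N)$ near pairs, so the products $G_iG_{m+j}$ contribute $O(1)$ to $\E Q$. Hence $\E Q=B+O(1)$.

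For a far pair, $\varepsilon_I\varepsilon_{I'}$ has mean zero and bounded variance. It is uncorrelated with the product for another far pair unless both cells of that pair are near $I$ or $I'$, which leaves $O(1)$ possibilities. The sum over far pairs thus has variance $O(m)=o(N)$.

The products for near pairs again have a dependency graph of bounded degree, and the variables $|\varepsilon_I\varepsilon_{I'}|^{q/2}$ are uniformly integrable. Truncate these products at a fixed level $T$ and centre both parts. The bounded parts contribute a sum with standard deviation $O(T\sqrt N/n)=o(\sqrt N)$. By \eqref{eq:be}, the other parts contribute a sum with $L^{q/2}$ norm at most $\epsilon(T)n^{-1}N^{2/q}$, where $\epsilon(T)\to0$ as $T\to\infty$, uniformly in $m,n$. Since $N^{1/q}=O(n)$, we have $n^{-1}N^{2/q}=O(N^{1/q})=O(\sqrt N)$. Letting $n\to\infty$ and then $T\to\infty$ gives $Q-\E Q=o_p(\sqrt N)$. This proves \eqref{eq:rep2}.

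\emph{Step 4: the normal limits.} Let $a_I$ be nonrandom, with $\sum_Ia_I^2=1$ and $a_*=\max_I|a_I|\to0$. The variance of $\sum_Ia_I\varepsilon_I$ is bounded away from zero and infinity. Truncate the errors at $a_*^{-1/2}$ and centre them. The discarded sum has variance $o(1)$, by \eqref{eq:be} and uniform integrability. For the retained sum, after standardization, the bound \eqref{eq:stein} is $O(a_*^{1/2})$. So the standardized sum $\sum_Ia_I\varepsilon_I$ is asymptotically $N(0,1)$.

After rescaling, this applies to $G_i+G_{m+n}$ and $G_{m+j}-G_{m+n}$. Their standard deviations have orders $n^{-1/2}$ and $m^{-1/2}$, and both dominate $1/n$ because $m=o(n^2)$. It also applies to every nonzero linear combination of the coordinates of $\Sigma^{-1/2}\sum_{i,j}\tilde z_{ij}\varepsilon_{ij}$, since $\tilde z$ is bounded and the eigenvalues of $H$ and $\Sigma$ have order $N$. The Cram\'er--Wold device completes the proof. \qed

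\end{document}
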